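\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\p}{\partial}

\title{A short proof of the Br\'ezin--Zee relation\\ between Green's functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the relation
\[
N^2G_c(z,w)=\p_z\p_w\log\frac{G(z)-G(w)}{z-w}+\p_z\p_wK\big(G(z),G(w)\big)
\]
between the one-point and connected two-point Green's functions of a large
hermitean random matrix. The factorized terms $K$ are the connected correlations
of two diagonal entries in a random basis. The relation is proved as an identity
of series in $1/z$ and $1/w$, whenever the normalized means and the covariances
of the traces converge and their higher cumulants vanish in the limit. This
includes the setting of Br\'ezin and Zee: an arbitrary polynomial potential, to
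all orders of perturbation theory, with or without an added deterministic or
independent random matrix. The proof evaluates the average of two inverse
determinants by a Gaussian integral over two vectors. No diagrams have to be
summed.
\end{abstract}

\section{Introduction}

The fluctuations of the spectrum of a large random matrix obey laws that depend
very little on the ensemble \cite{ajm,bz1,bee}. In 1995 Br\'ezin and Zee
\cite{bz} found a law of this kind that ties the connected two-point Green's
function to the one-point function. Our purpose is to derive it by an elementary
calculation.

We first fix the notation. Let $H$ be an $N$ by $N$ hermitean random matrix with
finite moments, $N\ge2$. We write $\av{A}$ for an average and
$\av{A_1;\dots;A_r}$ for a connected average, that is, a joint cumulant. The
basic example is $H=\varphi$, distributed with the weight
\begin{equation}\label{V}
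e^{-N\tr V(\varphi)},\qquad
V(\varphi)=\frac{\varphi^2}{2\sigma^2}+\sum_{j=1}^{p}g_j\varphi^j .
\end{equation}
As in \cite{bz}, this model is treated in perturbation theory, so its averages
are formal power series in the couplings $g_j$. All generating functions below
are formal series, and all limits are taken coefficient by coefficient.

The one assumption we make on $H$ is large $N$ factorization:
\begin{equation}\label{hyp}
\begin{gathered}
\tfrac1N\av{\tr H^n}\quad\text{and}\quad\av{\tr H^m;\tr H^n}
\quad\text{converge as }N\to\infty,\\
\av{\tr H^{n_1};\dots;\tr H^{n_r}}\to0\quad\text{for }r\ge3 .
\end{gathered}
\end{equation}
The Green's functions are the series in $1/z$ and $1/w$ given by
\[
G(z)=\lim\av{\frac1N\tr\frac1{z-H}},\qquad
N^2G_c(z,w)=\lim\av{\tr\frac1{z-H}\,;\,\tr\frac1{w-H}} .
\]

Br\'ezin and Zee argued that $N^2G_c$ equals
$\p_z\p_w\log\frac{G(z)-G(w)}{z-w}$ up to factorized terms. Every double series
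is an infinite sum of products, so a precise statement must say what these terms
are. Conjugating $H$ by an independent Haar unitary changes no trace, and we may
therefore take the average to be unitarily invariant. With this convention put
\begin{equation}\label{F}
F(s,t)=\av{e^{N(sH_{11}+tH_{22})}},\qquad
K_N(s,t)=\log\frac{F(s,t)}{F(s)F(t)},
\end{equation}
where $F(s)=F(s,0)$. By invariance $F(s,t)$ is symmetric. We shall prove three
statements.

\begin{enumerate}
\item[(i)] Under (\ref{hyp}), $K_N$ has a limit
$K(s,t)=\sum_{m,n\ge1}\kappa_{mn}s^mt^n/mn$, and
\begin{equation}\label{main}
N^2G_c(z,w)=\p_z\p_w\log\frac{G(z)-G(w)}{z-w}
+\sum_{m,n\ge1}\kappa_{mn}\,\p_z\frac{G(z)^m}{m}\;\p_w\frac{G(w)^n}{n}.
\end{equation}
\item[(ii)] The model (\ref{V}) satisfies (\ref{hyp}) for every $V$. At each
order in the couplings the sum in (\ref{main}) is finite, and for Gaussian $V$
it vanishes.
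\item[(iii)] Let $\varphi,\varphi_1,\varphi_2$ be independent matrices of type
(\ref{V}), and let $H_0$ be a deterministic matrix for which every
$\frac1N\tr H_0^n$ converges. Then $\varphi_1+\varphi_2$ and $H_0+\varphi$
satisfy (\ref{hyp}), and in each case $K$ is the sum of the $K$'s of the two
terms.
\end{enumerate}
Two cautions are needed about the word ``irrelevant'', which \cite{bz} attaches
to the factorized terms. These terms do contribute to the correlation of
densities, and for $H_0+\varphi$ infinitely many may be necessary. Examples are
given in Sections 4 and 5.

The relation has been reached along several routes. The argument of \cite{bz},
which followed a first order computation in \cite{bhz}, resums annular diagrams
by means of an irreducible scattering kernel, vertex corrections and a Ward
identity. The complete formula (\ref{main}) is due to Collins, Mingo, \'Sniady
and Speicher \cite{cmss}, who obtained it from their theory of partitioned
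permutations. The $\kappa_{mn}$ are their second order free cumulants. Later
derivations use bijective decompositions of maps \cite{bgf}, operators on Fock
space \cite{bcgls}, or Lagrange inversion applied to the moment--cumulant
formula \cite{lio}. For a single matrix with one cut, loop equations give $G_c$
quickly in terms of the endpoints of the spectrum \cite{ajm}, but that formula
by itself does not identify the $\kappa_{mn}$ or treat sums.

Our ingredients also have a history. The function $F(s)$ was related to the
addition law by Zinn-Justin \cite{zj}; see also \cite{col,gm}. Bufetov and Gorin
\cite{bug} and Gorin and Sun \cite{gs} extract covariances from mixed
logarithmic derivatives of transforms like $F$, using differential operators in
all $N$ variables. The reduction of inverse determinants to an integral over a
small matrix is familiar from \cite{fyo,mz}. The work of Mandt and Zirnbauer
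\cite{mz}, who do this for a general invariant ensemble and relate the saddle
point to the inverse of $G$, is the closest to ours in method.

What we add is the observation that two determinants are enough. Their average
contains $G_c$, and it is an explicit Laplace transform of $F(s,t)$. At large
$N$ this transform simply replaces $s$ by $G(z)$ and $t$ by $G(w)$, and the
logarithm in (\ref{main}) comes from a Jacobian. Section 2 checks (\ref{hyp}) by
counting powers of $N$. Sections 3 and 4, which do not use diagrams, contain the
whole proof of (i). Section 5 deals with sums.

\section{Diagrams}

We need only 't Hooft's counting \cite{tho}, and we do it for all our models at
once by taking $H=H_0+\varphi_1+\varphi_2$, where any of the terms may be
absent. The propagator of each random term is
$\sigma^2\delta_{il}\delta_{jk}/N$.

By Wick's theorem, a connected average of $r$ traces is, at each order in the
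couplings, a finite sum over connected ribbon graphs with $r$ external vertices.
Suppose that a graph has $v$ interaction vertices, $e$ edges, $f$ faces and
genus $h$. An interaction vertex gives a factor $N$ and an edge gives $1/N$. A
face gives some $\tr H_0^k$ with $k\ge0$, which is $N$ times a convergent
factor. By Euler's formula the graph contributes a convergent factor times
\[
N^{v-e+f}=N^{2-2h-r}.
\]
This proves (\ref{hyp}) in all the cases listed in (ii) and (iii).

Next take $H=\varphi$. The coefficient of $s^mt^n/m!\,n!$ in $K_N$ is the
connected average of $m\ge1$ factors $N\varphi_{11}$ and $n\ge1$ factors
$N\varphi_{22}$. Each of these factors is a vertex with one leg, which fixes the
index of the surrounding face to be $1$ or $2$. A graph vanishes if one face
receives both indices. In particular the graph consisting of a single edge
vanishes, so every external leg is attached to an interaction vertex. Hence
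$m+n$ is at most the total number of legs of the interaction vertices. It
follows that at each order in the couplings $K_N$ is a polynomial of degree
bounded independently of $N$, and that $K_N=0$ in the Gaussian case. This gives
the rest of (ii).

The same counting interprets $\kappa_{mn}$. A graph with $b\ge2$ faces of fixed
index has weight $N^{2-2h-b}$. The survivors at large $N$ are thus the planar
graphs with $m$ legs on one boundary and $n$ on another, with no index line
common to the two. This agrees with the description of the factorized terms in
\cite{bz}.

\section{An exact relationship}

In this section $N$ is fixed and only unitary invariance is used. Define
\[
Z(z)=\av{\frac1{\det(z-H)}},\qquad
Z(z,w)=\av{\frac1{\det(z-H)\det(w-H)}} .
\]
Let $L$ be the Laplace transform
\begin{equation}\label{L}
Lf=\frac{N^N}{(N-1)!}\int_0^\infty s^{N-1}e^{-Nzs}f(s)\,ds,
\end{equation}
applied term by term to power series. It sends $s^n$ to a multiple of
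$z^{-N-n}$, and $L[sf]=-\frac1N\p_zLf$. We write $L_sL_t$ for the transform from
$(s,t)$ to $(z,w)$. We claim that
\begin{align}
Z(z)&=LF,\label{one}\\
\frac1{N^2}\,\p_z\p_w\big[(z-w)Z(z,w)\big]
&=\frac{N-1}{N}\,L_sL_t\big[(t-s)F(s,t)\big].\label{two}
\end{align}

To see this, take $z,w>0$. Let $u,v\in\mathbb C^N$ be independent Gaussian
vectors with densities proportional to $e^{-Nz|u|^2}$ and $e^{-Nw|v|^2}$, and
write $\mathbb E$ for the average over them. For small $H$,
\[
\frac{(zw)^N}{\det(z-H)\det(w-H)}
=\mathbb E\,e^{N\tr H(uu^\dagger+vv^\dagger)} .
\]
We read this identity, and those that follow from it, degree by degree in $H$.
Only polynomials are then being averaged, so every integral converges and
averages may be interchanged. The matrix $uu^\dagger+vv^\dagger$ is unitarily
equivalent to $\mathrm{diag}(s,t,0,\dots,0)$ for some $s\ge t\ge0$. Averaging
over $H$ therefore gives
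\begin{equation}\label{EF}
(zw)^NZ(z,w)=\mathbb E\,F(s,t).
\end{equation}
With the vector $u$ alone we get $z^NZ(z)=\mathbb E\,F(|u|^2)$. Since $|u|^2$ is
a sum of $N$ independent exponential variables of rate $Nz$, this is
(\ref{one}).

For (\ref{two}) we need the law of $(s,t)$. It is a classical Wishart law
\cite{jam}, and we derive it directly. Let $a=|u|^2$, and let $b$ and $c$ be the
squared lengths of the components of $v$ parallel and orthogonal to $u$. These
three variables are independent, and are sums of $N$, $1$ and $N-1$ exponential
variables respectively. Their joint law is
\[
\frac{(N^2zw)^N}{(N-1)!\,(N-2)!}\;a^{N-1}c^{N-2}\,e^{-Nza-Nw(b+c)}\,da\,db\,dc .
\]
The trace and determinant of the Gram matrix of $u$ and $v$ give
\[
s+t=a+b+c,\qquad st=ac,\qquad\text{and hence}\qquad ab=(s-a)(a-t).
\]
In the variables $(a,s,t)$ the domain is thus $0<t<a<s$. At fixed $a$ we have
$a\,db\,dc=(s-t)\,ds\,dt$, so that
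\[
a^{N-1}c^{N-2}\,db\,dc=(st)^{N-2}(s-t)\,ds\,dt .
\]
Now $a$ appears only in the exponential, and
\[
N(z-w)\int_t^s e^{-Nza-Nw(s+t-a)}\,da=e^{-N(zt+ws)}-e^{-N(zs+wt)} .
\]
Insert this in (\ref{EF}) and exchange the names of $s$ and $t$ in the first
term. Because $F$ is symmetric, the two terms join into one integral over the
quadrant:
\begin{multline}\label{exact}
(z-w)Z(z,w)=\frac{N^{2N-1}}{(N-1)!\,(N-2)!}\\
\times\int_0^\infty\!\!\int_0^\infty(st)^{N-2}\,e^{-N(zs+wt)}\,(t-s)F(s,t)\,ds\,dt .
\end{multline}
The operator $N^{-2}\p_z\p_w$ brings down a factor $st$, and we obtain
(\ref{two}). (The identity (\ref{exact}) can also be viewed as the two-variable
case of the master relation of \cite{bgf,bcgls}.)

\section{General $V$}

We now assume (\ref{hyp}) and let $N$ tend to infinity. The potential will not
appear at all.

First we recognize the Green's functions in $Z$. With
$X(z)=\sum_{n\ge1}\tr H^n/(nz^n)$ we have
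\[
z^NZ(z)=\av{e^{X(z)}},\qquad (zw)^NZ(z,w)=\av{e^{X(z)+X(w)}} .
\]
Expand the logarithms of these averages in cumulants. Each coefficient involves
finitely many cumulants of traces, so (\ref{hyp}) gives
\begin{gather}
\gamma_N(z):=-\frac{Z'(z)}{NZ(z)}\ \longrightarrow\ G(z),\label{gam}\\
C_N(z,w):=\log\frac{Z(z,w)}{Z(z)Z(w)}\ \longrightarrow\
C(z,w):=\lim\av{X(z);X(w)}.\label{C}
\end{gather}
Since $X'(z)=N/z-\tr(z-H)^{-1}$, we have $\p_z\p_wC=N^2G_c$.

Next we find the limit of the Laplace transform. Define the operators
\[
Tf=\frac{L[fF]}{Z(z)},\qquad D=\gamma_N(z)-\frac1N\p_z .
\]
By (\ref{one}), $T1=1$. Since $-\frac1N\p_z(Zf)=Z\,Df$, the rule
$L[sf]=-\frac1N\p_zLf$ becomes $T[sf]=D\,Tf$. By (\ref{gam}), $D$ tends to
multiplication by $G$. Hence
\begin{equation}\label{T}
Ts^n=D^n1\ \longrightarrow\ G(z)^n .
\end{equation}
So in the limit $T$ is the substitution $s=G(z)$. It is also triangular: the
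series $Ts^n$ begins with $\tau_nz^{-n}$, where
$\tau_n=\prod_{j=0}^{n-1}(1+j/N)\to1$.

Now divide (\ref{two}) by $Z(z)Z(w)$. The result is the exact identity
\begin{equation}\label{key}
D_zD_w\big[(z-w)e^{C_N(z,w)}\big]
=\frac{N-1}{N}\,T_sT_t\big[(t-s)e^{K_N(s,t)}\big].
\end{equation}
The left side converges by (\ref{gam}) and (\ref{C}), and this forces $K_N$ to
converge. Indeed, write $(t-s)e^{K_N}=\sum p_{mn}s^mt^n$. The coefficient of
$z^{-m}w^{-n}$ in $T_sT_t$ of this series is $\tau_m\tau_np_{mn}$ plus a linear
combination of the $p$'s of lower total degree, with coefficients that converge
by (\ref{T}). By induction on $m+n$ every $p_{mn}$ converges. The coefficient of
$s^mt^n$ in $e^{K_N}$ is $p_{m,n+1}+p_{m-1,n+2}+\dots+p_{0,m+n+1}$, so $e^{K_N}$
and $K_N$ converge too.

We may therefore pass to the limit in (\ref{key}):
\[
G(z)G(w)\,(z-w)\,e^{C(z,w)}=\big(G(w)-G(z)\big)\,e^{K(G(z),G(w))},
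\]
that is,
\begin{equation}\label{result}
C(z,w)=\log\frac{1/G(z)-1/G(w)}{z-w}+K\big(G(z),G(w)\big).
\end{equation}
The argument of the logarithm is a series in $1/z$ and $1/w$ with constant term
$1$. It differs from $(G(z)-G(w))/(z-w)$ by the factor $-G(z)G(w)$, whose
logarithm is killed by $\p_z\p_w$. Applying $\p_z\p_w$ to (\ref{result}) thus
gives (\ref{main}), and the proof of (i) is complete.

Let us compare with two known cases. For $V=\varphi^2/2$ we have $K=0$ and
$z=G+1/G$, and (\ref{result}) becomes $C=-\log(1-G(z)G(w))$, as in \cite{bz}.
For $V=\varphi^2/2+g\varphi^4$ there is one nonzero graph of first order in $K$.
The legs $\varphi_{11}$ and $\varphi_{22}$ are attached to opposite legs of the
vertex, which can be done in four ways, and the remaining two legs are joined.
Thus $K=-4g\,st+O(g^2)$, in agreement with \cite{bhz}. If $\rho$ denotes the
density of eigenvalues, this term adds $-4g\rho'(\mu)\rho'(\nu)/N^2$ to the
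smoothed correlation of densities inside the spectrum. It is regular at
$\mu=\nu$, but it is not zero.

\section{Deterministic plus random}

Let $H=H_1+H_2$, with $H_1$ and $H_2$ independent and $H_2$ unitarily invariant.
Suppose that $H_1$, $H_2$ and $H$ satisfy (\ref{hyp}), as they do in the cases
of Section 2. For any fixed unitary $U$, the matrix $UH_2U^\dagger$ has the same
law as $H_2$ and is independent of $UH_1U^\dagger$. Averaging over $U$, we find
that the functions (\ref{F}) multiply, $F=F_1F_2$. Hence
\begin{equation}\label{add}
K=K_1+K_2 ,
\end{equation}
which completes the proof of (iii). In particular, for $\varphi_1+\varphi_2$ the
sum in (\ref{main}) is again finite at each order in the couplings.

The function $G$ of the sum is determined at the same time. On monomials one
checks that $L[sf']=(-z\p_z-N)Lf$. Taking $f=F$ gives
$T[sF'/(NF)]=z\gamma_N-1$. The triangular argument of Section 4 then shows that
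$sF'/(NF)\to sB(s)-1$, where $B$ is the functional inverse of $G$. Thus
$F=F_1F_2$ also yields the addition law $B=B_1+B_2-1/s$ of \cite{voi,zee}.

For a deterministic matrix $H_0$ the traces do not fluctuate, so $C=0$. Equation
(\ref{result}) then determines its $K$:
\begin{equation}\label{K0}
K_0\big(G_0(z),G_0(w)\big)=-\log\frac{1/G_0(z)-1/G_0(w)}{z-w}.
\end{equation}
Let $G$ now refer to $H_0+\varphi$, and put $\omega(z)=B_0(G(z))$. Replace $z,w$
by $\omega(z),\omega(w)$ in (\ref{K0}), and use (\ref{add}) and (\ref{result}).
We obtain
\[
N^2G_c(z,w)=\p_z\p_w\left[\log\frac{\omega(z)-\omega(w)}{z-w}
+K_\varphi\big(G(z),G(w)\big)\right].
\]
For $V=\varphi^2/2$, the case studied in \cite{bz3}, the last term is absent and
$\omega(z)=z-G(z)$.

In this problem the sum in (\ref{main}) cannot always be made finite. Suppose
that $H_0$ has eigenvalues $\pm1$ in equal proportions. Then $1/G_0(z)=z-1/z$,
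and (\ref{K0}) equals $-\log(1+1/zw)$, whose matrix of coefficients has infinite
rank. This rank is unchanged by an invertible substitution in each variable, and
by $\p_z\p_w$. So for Gaussian $\varphi$, where $K=K_0$, the last term of
(\ref{main}) is not a finite sum of products.

\section{Conclusion}

The relation of Br\'ezin and Zee is the large $N$ limit of the exact identity
(\ref{key}). Its universal logarithm comes from the factors $z-w$ and $t-s$ on
the two sides, which arise from the geometry of two vectors and do not depend on
the ensemble. The remaining term is $K$.

Perturbation theory entered only in Section 2, so statement (i) applies equally
to convergent integrals whenever (\ref{hyp}) holds. Two known results supply
examples. For a uniformly convex polynomial $V$, the connected averages of $r$
traces have asymptotic expansions beginning at order $N^{2-r}$ \cite{bog}. Also,
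if two independent ensembles satisfy (\ref{hyp}) and one of them is unitarily
invariant, then their sum satisfies (\ref{hyp}) \cite{mss}. We make no claim for
a spectrum with several cuts, where $N^2G_c$ need not have a limit \cite{pas}.

\end{document}
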